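# Variance Bounds for Randomized Controlled Trials: Short Proofs for Covariate Balance and Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Schwarz's *Randomized Controlled Trials Under Influence* [Sch21] has two parts, each built around a variance bound. We give short, self-contained proofs of both.

The first bound, due to Harshaw, Sävje, Spielman and Zhang, concerns the Gram-Schmidt Walk Design. Earlier proofs divide the walk into pivot phases and construct an orthogonal decomposition along its trajectory. We strengthen the statement so that it follows by induction from a single iteration. The algorithm and the constant are unchanged.

The second bound is Schwarz's own main theorem: under network interference, the variance of his estimator is at most the expected squared norm of a matrix-vector product. Conditioning on the assignment proves this in a few lines and gives the exact worst case. It also shows that the particular matrix in the original proof fails for some designs, and identifies which ones.

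# 1 Introduction

### Origin and Relevance

An experimenter chooses how to randomize, and wants to know in advance how precise the resulting estimate will be. The thesis [Sch21] answers this question in two settings.

When covariates are available, it uses the Gram-Schmidt Walk of Bansal, Dadush, Garg and Lovett [BDGL19]. The deep result here is the covariance bound of Harshaw et al. [HSSZ24], which leads to a variance bound in terms of a ridge regression loss. These are Theorems 8 and 12 of [Sch21]. The thesis outlines the proofs and refers to [HSSZ24] for the details.

When participants influence one another, the thesis introduces a random graph model and an unbiased estimator. Its main original result, Theorem 18, bounds the variance of that estimator by the expectation of a quadratic form in the assignment.

### Challenge

The walk can keep the same pivot for many iterations, and the steps of such a *pivot phase* need not be orthogonal. Following [BDGL19], Harshaw et al. expand the steps in a Gram-Schmidt basis that depends on the whole trajectory. They bound the contribution of each phase by a random projection and then add up the phases.

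The shortest treatment we know is in the monograph of Bansal and Nikolov [BN26, Section 9.2]. It also decomposes each step according to the history of its phase, and finishes with a martingale argument. Phases remain the basis of the recent finite-precision analysis [ABC26]. Guo, Spielman and Zhang [GSZ26] obtain the same covariance guarantee from a discrete Alexandrov-Fenchel inequality, but for an Ising model instead of the walk.

In the network setting, the difficulty is that the outcomes depend on the assignment, so the squared error is a quartic polynomial in it.

### Key idea

For the walk, we bound the covariance that is *still to come* by a convex combination of two projections. Both projections and their weights can be read off the current state, so no history has to be recorded.

Two observations come from [BDGL19, HSSZ24]: each step follows a least-squares residual, and the step size is the increment of the pivot coordinate. Our contribution is the induction hypothesis in Lemma 2, which we have not seen elsewhere. It replaces the phases, the random basis and the estimate for each phase.

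For the network estimator, we condition on the assignment before expanding anything. The error is then a constant plus a sum of independent centered terms.

### Overview

Chapter 2 proves the covariance and ridge bounds. Chapter 3 proves the network bound and corrects its matrix. We use only orthogonal projections, convexity and conditional expectation. No cited result enters a proof.

# 2 Randomized Controlled Trials with Covariates

## 2.1 Formal Definition

There are $n$ **units** with fixed **potential outcomes** $a,b\in\mathbb R^n$. A **design** is the distribution of a random **assignment** $z\in\{\pm1\}^n$. As in [Sch21], designs are required to satisfy $\mathbb E[z]=0$. The outcome $y_i$ equals $a_i$ if $z_i=1$ and $b_i$ otherwise. Put

$$
\mu=\frac{a+b}{2},\qquad \tau=\frac1n\sum_{i}(a_i-b_i),\qquad \hat\tau_{ht}=\frac2n\,z^\top y .
$$

Here $\tau$ is the **average treatment effect** and $\hat\tau_{ht}$ is the **Horvitz-Thompson estimator**. Checking both signs gives $z_iy_i=\frac12(a_i-b_i)+z_i\mu_i$, and hence

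$$
\hat\tau_{ht}-\tau=\frac2n\,z^\top\mu. \tag{1}
$$

Throughout, $\|\cdot\|$ is the Euclidean norm and $\preceq$ is the Loewner order.

## 2.2 The Algorithm

The input is a real matrix $B$ whose columns $B_1,\dots,B_n$ have norm at most $1$. For $x\in[-1,1]^n$, the **alive set** is $S=\{i:|x_i|<1\}$. A **state** is a pair $(x,p)$ with a **pivot** $p\in S$.

**Gram-Schmidt Walk** [BDGL19, HSSZ24]. Start at $x=0$ with a uniformly random pivot, and repeat:

1. Choose $u$ minimizing $\|Bu\|$ subject to $u_p=1$ and $u_i=0$ for $i\notin S$. Break ties by any fixed rule.
2. Let $[-\delta^-,\delta^+]$ be the set of $t$ with $x+tu\in[-1,1]^n$. Take $\delta=\delta^+$ with probability $\delta^-/(\delta^++\delta^-)$, and $\delta=-\delta^-$ otherwise.
3. Replace $x$ by $x+\delta u$. If no unit is alive, return $z=x$.
4. Keep the pivot if it is still alive. Otherwise choose a new one uniformly among the alive units.

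## 2.3 Analysis: Unbiasedness

The vector $u$ is nonzero and supported on $S$, so $0<\delta^\pm<\infty$. At either endpoint, some alive coordinate reaches $\pm1$, and it never moves again. Thus each iteration strictly shrinks the alive set, and there are at most $n$ iterations.

Each step has conditional mean zero. Therefore the walk continued from any state $(x,p)$ satisfies

$$
\mathbb E[z]=x. \tag{2}
$$

Starting at $x=0$ gives $\mathbb E[z]=0$, so $\hat\tau_{ht}$ is unbiased by (1).

## 2.4 Analysis: Covariance

For $S\subseteq[n]$, let $P_S$ be the orthogonal projection onto $\operatorname{span}\{B_i:i\in S\}$, with $P_\varnothing=0$. Note that $P_T\preceq P_S$ whenever $T\subseteq S$. We write $P=P_{[n]}$ and $S-p=S\setminus\{p\}$.

**Theorem 1** ([HSSZ24]; Theorem 8 in [Sch21]). *The output of the Gram-Schmidt Walk satisfies*

$$
\operatorname{Cov}(Bz)\preceq P .
$$

We prove a version that applies to every state.

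**Lemma 2.** *If the walk is run from a state $(x,p)$ with alive set $S$, then*

$$
\operatorname{Cov}(Bz)\preceq (1-x_p^2)\,P_S+x_p^2\,P_{S-p}.
$$

*Proof.* We use induction on $|S|$. Put $D=P_S-P_{S-p}$, so that the claimed bound is $P_S-x_p^2D$.

By Step 1, the vector $w=Bu$ is the least-squares residual $B_p-P_{S-p}B_p$. Hence $\|w\|\le1$, and $D$ is the orthogonal projection onto $\operatorname{span}\{w\}$. This gives

$$
ww^\top=\|w\|^2D\preceq D, \tag{3}
$$

also when $w=0$.

Let $\mathcal F$ record the first iteration, including the choice of the next pivot, and let $T\subsetneq S$ be the new alive set. Since $u_p=1$, coordinate $p$ now equals $r=x_p+\delta\in[-1,1]$. We claim that

$$
\operatorname{Cov}(Bz\mid\mathcal F)\preceq(1-r^2)P_S+r^2P_{S-p}=P_S-r^2D. \tag{4}
$$

- If $p\in T$, then $p$ is still the pivot. The induction hypothesis gives the bound $(1-r^2)P_T+r^2P_{T-p}$, and replacing $T$ by $S$ only increases it.
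- If $p\notin T$, then $r^2=1$ and the right side of (4) is $P_{S-p}\succeq P_T$. The left side is at most $P_T$. This follows from the induction hypothesis for the new pivot if $T\neq\varnothing$. If $T=\varnothing$, the left side is zero, which also covers the base case $|S|=1$.

By (2), $\mathbb E[Bz\mid\mathcal F]=Bx+\delta w$. Therefore

$$
\begin{aligned}
\operatorname{Cov}(Bz)
&=\mathbb E[\delta^2]\,ww^\top+\mathbb E\big[\operatorname{Cov}(Bz\mid\mathcal F)\big] &&\text{(law of total covariance)}\\
&\preceq \mathbb E[\delta^2]\,D+P_S-\mathbb E[r^2]\,D &&\text{(by (3) and (4))}\\
&=P_S-x_p^2D &&\text{(as }\mathbb E[r^2]=x_p^2+\mathbb E[\delta^2]\text{).}
\end{aligned}
$$

This completes the induction. ∎

*Proof of Theorem 1.* Condition on the first pivot. By (2) and Lemma 2 with $x=0$, the vector $Bz$ has mean zero and second moment matrix at most $P$. Now average over the pivot. ∎

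## 2.5 Analysis: Worst-Case Variance

Let $X\in\mathbb R^{n\times d}$ be a covariate matrix with largest row norm $\xi>0$, and let $\Phi\in(0,1]$. The **Gram-Schmidt Walk Design** runs the walk on

$$
B=\begin{bmatrix}\sqrt\Phi\, I\\ \xi^{-1}\sqrt{1-\Phi}\,X^\top\end{bmatrix}.
$$

Each column has squared norm at most $\Phi+(1-\Phi)=1$. Put

$$
Q=(B^\top B)^{-1}=\big(\Phi I+(1-\Phi)\xi^{-2}XX^\top\big)^{-1}\preceq\Phi^{-1}I .
$$

**Theorem 3** ([HSSZ24]; Lemma 9, Corollary 10 and Theorem 12 in [Sch21]). *This design satisfies $\operatorname{Cov}(z)\preceq Q$ and $\operatorname{Var}(\hat\tau_{ht})\le 4\|\mu\|^2/(\Phi n^2)$. If $\Phi<1$, then moreover*

$$
\operatorname{Var}(\hat\tau_{ht})\le\frac4{n^2}\min_{\beta\in\mathbb R^d}\left(\frac1\Phi\|\mu-X\beta\|^2+\frac{\xi^2}{1-\Phi}\|\beta\|^2\right).
$$

*Proof.* Since $z=QB^\top(Bz)$ and $PB=B$, Theorem 1 gives $\operatorname{Cov}(z)\preceq QB^\top PBQ=Q$. The first variance bound follows from (1).

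For the second, fix $\beta$ and put

$$
v=\begin{bmatrix}\Phi^{-1/2}(\mu-X\beta)\\ \xi(1-\Phi)^{-1/2}\beta\end{bmatrix}.
$$

Then $B^\top v=\mu$. By (1) and Theorem 1,

$$
\frac{n^2}{4}\operatorname{Var}(\hat\tau_{ht})=\operatorname{Var}(v^\top Bz)\le v^\top Pv\le\|v\|^2 .
$$

The last quantity is the expression being minimized. ∎

*Remark.* Because this works for each $\beta$ separately, there is no need to solve the ridge regression or to evaluate its optimal loss.

# 3 Network Effects

## 3.1 Literature and Overview

The model and the estimator in this chapter are Schwarz's. His proof of the variance bound introduces an error matrix, proves that its columns are independent, and expands the squared error column by column. We use the same independence assumption directly on the edge weights, through the standard device of conditioning. Section 3.3 contains the whole proof. Section 3.4 compares the result with the matrix in [Sch21].

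## 3.2 The Model and the Estimator

Let $C$ be a random $n\times n$ adjacency matrix with independent entries, and suppose that $C$ is independent of $z$. The mean $A=\mathbb E[C]$ and the finite variances $\sigma_{ij}^2=\operatorname{Var}(C_{ij})$ are known, and $H=(I+A)^{-1}$ is assumed to exist. In [Sch21], $C$ is also nonnegative with zero diagonal, which we will not need.

The experimenter observes $\tilde y=(I+C)y$ and computes

$$
\hat\tau_{net}=\frac2n\,z^\top H\tilde y .
$$

**Assumption 1** (Bounded outcomes). *For a given $f>0$, we have $|a_i|,|b_i|\le\sqrt f$ for all $i$.*

The network enters the bound through the positive semidefinite matrices

$$
N=H\operatorname{diag}\Big(\sum_j\sigma_{1j}^2,\dots,\sum_j\sigma_{nj}^2\Big)H^\top,
\qquad
M_k=\frac{4f}{n^2}\,(kI+N)\quad(k\ge0).
$$

The design enters through the number

$$
\kappa=\frac1n\max_{s\in\{\pm1\}^n}\mathbb E\big[(s^\top z)^2\big]\ \le\ \lambda_{\max}(\operatorname{Cov}(z))\ \le\ n. \tag{5}
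$$

None of these quantities depends on the unknown outcomes.

## 3.3 Error Analysis

**Theorem 4.** *For every design, $\hat\tau_{net}$ is unbiased. Under Assumption 1, every $k\ge\kappa$ satisfies*

$$
\operatorname{Var}(\hat\tau_{net})\le\mathbb E\big[z^\top M_kz\big]=\mathbb E\big[\|M_k^{1/2}z\|^2\big].
$$

*For $k=\kappa$, equality holds for some $a,b$ satisfying Assumption 1.*

This contains Theorem 18 of [Sch21], which asserts such a bound for a known positive semidefinite matrix. One may take $k=n$ for all designs, $k=1$ for independent assignments, and $k=1/\Phi$ for the Gram-Schmidt Walk Design (by Theorem 3).

*Proof.* Put $h=H^\top z$. Since $H(I+C)=I+H(C-A)$, Equation (1) gives

$$
\frac n2(\hat\tau_{net}-\tau)=z^\top\mu+\sum_{i,j}h_iy_j\,(C_{ij}-A_{ij}).
$$

Given $z$, the vectors $h$ and $y$ are fixed, and the terms of the sum are independent and centered. As $\mathbb E[z]=0$, the estimator is unbiased, and

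$$
\frac{n^2}4\operatorname{Var}(\hat\tau_{net})=\mathbb E\big[(z^\top\mu)^2\big]+\mathbb E\Big[\sum_{i,j}\sigma_{ij}^2h_i^2y_j^2\Big]. \tag{6}
$$

The first term is convex in $\mu\in[-\sqrt f,\sqrt f]^n$, so it is maximized at a vertex. It is therefore at most $f\kappa n=f\kappa\,\mathbb E[z^\top z]$. Since $y_j^2\le f$, the second term is at most $f\,\mathbb E[z^\top Nz]$. Adding the two estimates proves the bound. Both are equalities for $a=b=\sqrt f\,s$, where $s$ attains the maximum in (5). ∎

**Corollary 5.** *Under Assumption 1, independent assignments give*

$$
\operatorname{Var}(\hat\tau_{net})\le\frac{4f}{n}\Big(1+\frac{\operatorname{tr}N}{n}\Big),
$$

*and the Gram-Schmidt Walk Design gives*

$$
\operatorname{Var}(\hat\tau_{net})\le\frac4{n^2}\big(\mu^\top Q\mu+f\operatorname{tr}(NQ)\big)\le\frac{4f}{\Phi n}\Big(1+\frac{\operatorname{tr}N}{n}\Big).
$$

*Proof.* The right side of (6) is at most $\mu^\top\operatorname{Cov}(z)\mu+f\operatorname{tr}(N\operatorname{Cov}(z))$, and $\|\mu\|^2\le fn$. Use $\operatorname{Cov}(z)=I$ in the first case and $\operatorname{Cov}(z)\preceq Q\preceq\Phi^{-1}I$ in the second. ∎

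The first bound is Lemma 23 of [Sch21].

## 3.4 Remarks on the Choice of Matrix

The proof in [Sch21] uses the columns $e_j$ of $H(C-A)$. Their covariances are $H\operatorname{diag}(\sigma_{1j}^2,\dots,\sigma_{nj}^2)H^\top$, which sum to $N$. The matrix proposed there is thus

$$
M^\circ=\frac{4f}{n^2}\Big(\mathbf 1\mathbf 1^\top+\sum_j\operatorname{Cov}(e_j)\Big)=\frac{4f}{n^2}\big(\mathbf 1\mathbf 1^\top+N\big).
$$

This choice does not work for every design. Take $n=2$, $f=1$, $C=0$ and $a=b=(1,-1)^\top$, and let $z$ be uniform on $\pm(1,-1)^\top$. Then $\hat\tau_{net}=\pm2$ has variance $4$, whereas $z^\top M^\circ z=0$. The faulty step replaces $(z^\top\mu)^2$ by $f(z^\top\mathbf 1)^2$, which an entrywise bound on $\mu$ does not justify.

Theorem 4 recovers the bound with $M^\circ$ for every design for which it is true.

**Corollary 6.** *Fix $f$ and the distribution of $C$.*

1. *For a given design, $\operatorname{Var}(\hat\tau_{net})\le\mathbb E[z^\top M^\circ z]$ holds for all outcomes satisfying Assumption 1 if and only if $s=\mathbf 1$ attains the maximum in (5). In particular, it holds if all entries of $\operatorname{Cov}(z)$ are nonnegative.*
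2. *If one matrix $M$ gives $\operatorname{Var}(\hat\tau_{net})\le\mathbb E[z^\top Mz]$ for all designs and all such outcomes, then $s^\top Ms\ge s^\top M_ns$ for every $s\in\{\pm1\}^n$. So $M_n$ is optimal among matrices that do not depend on the design.*

*Proof.* By Theorem 4, the worst-case variance is $\mathbb E[z^\top M_\kappa z]$. It exceeds $\mathbb E[z^\top M^\circ z]$ by

$$
\frac{4f}{n^2}\Big(\max_{s\in\{\pm1\}^n}s^\top\operatorname{Cov}(z)s-\mathbf 1^\top\operatorname{Cov}(z)\mathbf 1\Big)\ge0,
$$

which proves the first part. For the second, let $z$ be uniform on $\{s,-s\}$. Then $\kappa=n$, so the worst-case variance is $s^\top M_ns$, while $\mathbb E[z^\top Mz]=s^\top Ms$. ∎

# 4 Conclusion

Both variance bounds of [Sch21] follow from conditioning. For the Gram-Schmidt Walk, we condition on one iteration, and the growth of the squared pivot coordinate pays for the covariance of that step. For the network estimator, we condition on the assignment and obtain the exact worst-case variance of every design.

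Harshaw et al. also prove that the walk is $1$-subgaussian. That result is not part of [Sch21], and we have not reproved it. It would be interesting to know whether it too follows from a bound that depends only on the current state.
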